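# Global Guarantees for Gradient Descent on the Minimax Eigenspace Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Hubs that are common to $K$ Gaussian graphical models can be located through a minimax eigenspace, the subspace whose largest variance across the $K$ populations is smallest. The JIC-HD method computes this subspace by manifold subgradient descent. The problem is NP-hard, and it has spurious local minima even in the spiked model behind JIC-HD. We determine when the descent nevertheless succeeds.

For arbitrary $p\times p$ covariance matrices of norm at most one and a subspace of fixed dimension, descent from a random start with small enough steps reaches the value $O(\sqrt{\mathrm{OPT}}\,\log^{3/2}(Kp))$ with any fixed probability. The square root cannot be improved. In the spiked model, with polynomially many populations and $O(p)$ observations from each, the iterates recover the common eigenspace with probability tending to one.

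Replacing the maximum by a power mean of order $q\ge1$ removes the square root. For all positive definite inputs and in every dimension, every second-order stationary point is within a factor $2q-1$ of the semidefinite lower bound, and this constant is exact. This gives a factor $O(\log K)$ for the minimax problem. The same argument gives a factor $1-O(\sqrt{\log K/r})$ for fair PCA in dimension $r$.

## 1. Introduction

In a Gaussian graphical model (GGM), a hub is a variable with strong conditional dependence on many others. Hubs create directions of very small variance, so they can be found from the bottom eigenvectors of the covariance matrix without estimating the graph (Sánchez Gómez et al., 2025).

For data from $K$ populations, Sánchez Gómez et al. (2026) proposed the JIC-HD method. It solves

$$\min_{V\in\mathbb R^{p\times r},\ V^\top V=I_r}\ \max_{k\in[K]}\ \operatorname{tr}\big(V^\top\Sigma^{(k)}V\big) \tag{1}$$

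and reports the variables with large influence measures $(VV^\top)_{ii}$. Its theory concerns the global minimizer of (1), but the estimator is computed by manifold subgradient descent. The authors list the non-convexity of (1) as a topic for future work. Problems of the same form appear as fair PCA (Samadi et al., 2018) and as worst-case low-rank approximation (Fries et al., 2026).

The known global guarantees for (1) come mainly from convex or algebraic methods. The semidefinite relaxation is exact for $K=2$, while the problem is NP-hard when $K$ is part of the input (Tantipongpipat et al., 2019; see also Shen et al., 2025). Rounding the relaxation gives a factor $O(\log K)$ when $r=1$ (Nemirovski et al., 1999) or when the matrices have rank one (Varadarajan et al., 2007).

Much less is known about local methods. They converge to stationary points, and they converge locally under a sharpness condition (Li et al., 2021; Xu et al., 2024). The landscape of fair PCA is benign for mutually orthogonal rank-one targets (Zalcberg & Wiesel, 2021). We know of no earlier bound on the objective value that these methods reach on general instances.

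A subgradient step for (1) resembles a step of the algorithm of Oja (1982), which is well understood for independent data (Allen-Zhu & Li, 2017) and for streams fixed in advance (Price & Xun, 2024). Those analyses need the matrices to be independent of the starting point. In (1), the matrix used at each step belongs to the currently worst population, so it depends on the starting point.

This paper makes two contributions. The first is a global analysis of the subgradient method. We write the product of the update matrices as an average of short products, and control all such products at once. For matrices of norm at most one, fixed dimension and small enough steps, this gives a square-root law for the objective that is sharp up to logarithms. It also shows that the method recovers the common eigenspace in the JIC-HD model.

The second contribution is an exact bound on the stationary points of a smoothed objective, valid without any structural assumption. It shows that local search matches the logarithmic factor of semidefinite rounding in every dimension.

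Section 2 introduces the setting, and Section 3 describes the algorithms. Section 4 states the results, and Section 5 discusses their limits. The appendices contain the proofs.

## 2. Minimax Eigenspaces in Gaussian Graphical Models

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The letters $c,C$ denote positive constants. An $r$-frame is a matrix $V\in\mathbb R^{p\times r}$ with $V^\top V=I_r$, and $P=VV^\top$ is its projector. Throughout, $K\ge2$ and $1\le r<p$. Unless stated otherwise, the matrices are scaled so that $0\preceq\Sigma^{(k)}\preceq I$. Define

$$f_k(X)=\operatorname{tr}(\Sigma^{(k)}X),\qquad F(X)=\max_k f_k(X).$$

Let $\mathrm{OPT}$ be the minimum of $F$ over rank-$r$ projectors. The semidefinite relaxation optimizes instead over

$$\mathcal F_r=\{X:\ 0\preceq X\preceq I,\ \operatorname{tr}X=r\}.$$

### 2.1. Motivation

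Take $K=2$, $r=1$, an orthonormal basis $e_0,\dots,e_{p-1}$ and a small $b>0$. Let

$$\Sigma^{\pm}=\tfrac12(e_1\pm be_0)(e_1\pm be_0)^\top+b^2(e_0e_0^\top+e_1e_1^\top)+\sum_{i\ge2}e_ie_i^\top .$$

Each matrix has one small eigenvalue, with an eigenvector within $O(b)$ of $e_0$. For a unit vector $x$,

$$F(xx^\top)=\tfrac12+b^2+b|x_0x_1|-\tfrac12(1-b^2)x_0^2+(\tfrac12-b^2)\sum_{i\ge2}x_i^2 .$$

The common direction $e_0$ has value $3b^2/2$. Yet $e_1$ is a strict local minimizer, and its value exceeds $1/2$.

With $b^2=p^{-\beta/2}$, this example belongs to the spiked model of Definition 1 below. Convergence to a local minimizer therefore does not guarantee hub recovery. The example also suggests two remedies. The trap around $e_1$ is narrow, so a random start may avoid it. It is also caused by the kink $|x_0|$, so smoothing may remove it.

### 2.2. Common Eigenspaces in Multiple GGMs

Each result below uses only some of the following assumptions.

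**Assumption 1 (Common Eigenspace).** There is an $s$-frame $V_*$ whose projector $P_*$ satisfies $F(P_*)\le a$, where $a>0$.

This is only notation, since $P_*$ may be any global minimizer.

**Assumption 2 (Separation).** Every unit vector $u$ orthogonal to $V_*$ satisfies $\max_k u^\top\Sigma^{(k)}u\ge\gamma>0$.

Assumption 2 allows a direction to have small variance in all but one population. Individual hubs are therefore permitted.

**Assumption 3 (Few Spikes).** Each $\Sigma^{(k)}$ has at most $S$ eigenvalues below $\gamma$, where $S\ge1$ and $0<\gamma\le 1$.

The next definition restates Assumptions 2 and 3 of Sánchez Gómez et al. (2026).

**Definition 1 (Spiked Model).** Fix $\beta\in(0,1]$, $s$ and $S$. The unscaled covariance of population $k$ has at most $S$ eigenvalues of order $A_pp^{-\beta/2}$, and its other eigenvalues are of order $A_p$. The eigenspace of the small eigenvalues is an orthogonal sum $\mathcal J_k\oplus\mathcal I_k$ with $\dim\mathcal J_k=s$. The projectors onto these spaces satisfy

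$$\max_{k,\ell}\|P_{\mathcal J_k}-P_{\mathcal J_\ell}\|_F=O(p^{-\beta/4}),\qquad \max_k\min_\ell\|P_{\mathcal I_k}P_{\mathcal I_\ell}\|_F=o(1).$$

All constants are uniform in $k$. We call $\mathcal J_1$ the common eigenspace.

## 3. Methodology

We study the following algorithm.

> **Algorithm 1: Manifold subgradient descent from a random start.**
>
> Draw a uniformly random $r$-frame $V_0$. For $t=0,1,\dots$:
>
> 1. Set $P_t=V_tV_t^\top$. Choose a convex combination $M_t=\sum_k\lambda_{tk}\Sigma^{(k)}$ of the matrices with $f_k(P_t)=F(P_t)$.
> 2. Choose a step $\eta_t\in(0,1/32]$, and set $\xi_t=(I-P_t)M_tV_t$.
> 3. Obtain $V_{t+1}$ by one of the following updates.
>    - *Linear:* orthonormalize $V_t-\eta_tM_tV_t$.
>    - *Projection:* orthonormalize $V_t-\eta_t\xi_t$.
>    - *Exponential:* follow the geodesic from $V_t$ with velocity $-\eta_t\xi_t$ for unit time.

The last two updates are the retractions used by JIC-HD, with a factor of 2 absorbed in the step. A *run* is any choice of steps and weights. These choices may depend on $V_0$ in any way. Put

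$$\tau_T=\sum_{t<T}\eta_t,\qquad \zeta_T=\begin{cases}0&\text{for the linear update,}\\ \sum_{t<T}\eta_t^2&\text{otherwise.}\end{cases}$$

We also study the smoothed objective

$$F_q(X)=\Big(\frac1K\sum_{k=1}^Kf_k(X)^q\Big)^{1/q},\qquad q\in\mathbb R, \tag{2}$$

extended by continuity when $q=0$ or some $f_k(X)=0$.

Let $P$ be a rank-$r$ projector with all $f_k(P)>0$. We call $P$ an *$\varepsilon$-second-order point* for minimizing $F_q$ if the Riemannian gradient has norm at most $\varepsilon$ and the Riemannian Hessian is at least $-\varepsilon$. For maximization, the Hessian must be at most $\varepsilon$. Appendix A.2 gives the formulas. For positive definite inputs, trust-region methods find such points in $O(\varepsilon^{-3})$ iterations, with a constant that depends on the smoothness of $F_q$ (Boumal et al., 2019).

## 4. Theoretical Properties

Fix $\delta\in(0,1)$ and let $L=\log(6Kp/\delta)$.

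### 4.1. Arbitrary Covariance Matrices

**Theorem 1.** *Let Assumption 1 hold, and let $r=s$. With probability at least $1-\delta$ over $V_0$, the following holds for every run and every $T$. If*

$$\tau_T\le\frac{\delta}{100\,s\sqrt{aL}}\qquad\text{and}\qquad\zeta_T\le\frac{\delta}{256\sqrt{spL}}, \tag{3}$$

*then $\sum_{t<T}\eta_tF(P_t)\le4sL$. If, in addition, $\tau_T$ is at least half of its bound in (3), then*

$$\min_{t<T}F(P_t)\le\frac{800\,s^2L^{3/2}}{\delta}\,\sqrt a .$$

Any positive $a\ge\mathrm{OPT}$ may be used, and no eigengap is needed. The second condition in (3) is automatic for the linear update. For the other updates, it follows from the first whenever $\eta_t\le\frac13\sqrt{a/p}$.

The next result shows that the square root is a property of the algorithm, however long it runs.

**Theorem 2.** *Let $d\ge1$, $0<\kappa\le\sqrt d$, $p=d+1$ and $K=2d$. There is an instance satisfying Assumptions 1 and 2 with $s=1$, $a=\kappa^2/(2d^2)$ and $\gamma=1/(2d)$ that has the following property. With probability at least*

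$$(1-e^{-d/25})\ \mathbb P\{|N(0,1)|\le\kappa/2\},$$

*every run with $r=1$ satisfies, for all $t$,*

$$F(P_t)\ge\frac{\sqrt{2a}}{4\kappa}\qquad\text{and}\qquad\operatorname{tr}(P_tP_*)\le\frac{\kappa^2}{d}.$$

With $\kappa=\sqrt{\log d}$, the probability tends to one. With $\kappa$ of order $\delta$, it is of order $\delta$. Hence the dependence $\sqrt a/\delta$ in Theorem 1 is sharp in both $a$ and $\delta$, up to logarithms.

### 4.2. Recovery of the Common Eigenspace

Under separation, all late iterates are accurate.

**Theorem 3.** *There is a universal $c>0$ with the following property. Let Assumptions 1 and 2 hold, let $r=s$, and suppose that*

$$\sqrt a\le\frac{c\,\delta\gamma}{s^3L^{3/2}}. \tag{4}$$

*For the projection and exponential updates, suppose also that $\eta_t\le c\delta\gamma/(s^{5/2}L^{3/2}\sqrt p)$. Put $\bar\tau=32s^2L/\gamma$. With probability at least $1-\delta$, every such run satisfies*

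$$\|(I-P_T)V_*\|_F^2\le\frac{18sa}{\gamma}+\exp\Big\{-\frac{\gamma(\tau_T-\bar\tau)}{8s}\Big\}\qquad\text{whenever }\tau_T\ge\bar\tau .$$

*On the same event, $\liminf_tF(P_t)\le8a$ if $\tau_T\to\infty$.*

For fixed $s$ and $\delta$, condition (4) says that $a\lesssim\gamma^2$ up to logarithms. This is the correct threshold, since the algorithm fails at $a=2\kappa^2\gamma^2$ in Theorem 2.

In practice $s$ is unknown, and JIC-HD is run with $r\approx\sqrt p$. The appropriate goal is then to contain the common eigenspace.

**Theorem 4.** *Let Assumptions 1 and 3 hold, and let $r\ge8s+16L$. With probability at least $1-\delta$, every run satisfies, for every $T$,*

$$\|(I-P_T)V_*\|_F\le\sqrt{a\tau_T}+\frac2{\sqrt r}\Big\{\sqrt{2sS}+\sqrt{2(\tau_T+1)L}+\sqrt{sp}\,\big(e^{-\gamma\tau_T/2}+8\zeta_T\sqrt L\big)\Big\}.$$

These two theorems apply to the estimator that JIC-HD actually computes.

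**Corollary 1.** *Consider the spiked model with $K\le p^{O(1)}$ and $n\ge Cp$ centered Gaussian observations per population. Apply Algorithm 1 to the sample covariances, divided by the largest of their operator norms. For the projection and exponential updates, take $\eta_t\le1/p$. Let $V_*$ span $\mathcal J_1$. Constants may depend on those of the model.*

1. *Let $r=s$. With probability $1-O(p^{-\beta/4}\log^{3/2}p)$, all iterates with $\tau_T\ge C\log p$ satisfy $\|P_T-P_*\|_F=O(p^{-\beta/4})$.*
2. *Let $r=\lfloor\sqrt p\rfloor$. With probability $1-O(1/p)$, all iterates with $C\log p\le\tau_T\le2C\log p$ satisfy $\|(I-P_T)V_*\|_F=O(p^{-\beta/4}\log p)$.*

In part 1, every influence measure $(P_T)_{ii}$ is within $O(p^{-\beta/4})$ of $(P_*)_{ii}$. If the common hubs have influence bounded away from zero and the other variables have vanishing influence, thresholding recovers the common hubs exactly. In part 2, $\sqrt{(P_T)_{ii}}\ge\sqrt{(P_*)_{ii}}-o(1)$, so no such hub is missed. With the linear update, $O(\log p)$ iterations suffice in both parts.

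For comparison, Theorem 1 of Sánchez Gómez et al. (2026) treats the global minimizer. With sample covariances, it needs $n\gtrsim p^{1+\beta}$ to reach the rate $p^{-\beta/4}$.

### 4.3. The Smoothed Objective

**Theorem 5.** *Let $\Sigma^{(1)},\dots,\Sigma^{(K)}$ be arbitrary positive semidefinite matrices.*

1. *If $q\ge1$, every $\varepsilon$-second-order point $P$ for minimizing $F_q$ satisfies*
$$F_q(P)\le(2q-1)\Big\{\min_{X\in\mathcal F_r}F_q(X)+r\varepsilon\Big\}.$$
2. *If $q\le1$ and $r>2(1-q)$, every $\varepsilon$-second-order point $P$ for maximizing $F_q$ satisfies*
$$F_q(P)\ge\Big\{1-\frac{2(1-q)}r\Big\}\max_{X\in\mathcal F_r}F_q(X)-r\varepsilon .$$
3. *For each such $q$ and $r$, the multiplicative constants cannot be improved, even for strict local optima compared with other rank-$r$ projectors.*

**Corollary 2.** *Take $\varepsilon=0$.*

1. *With $q=1+\log K$, every second-order point for minimization satisfies*
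$$F(P)\le e(1+2\log K)\min_{X\in\mathcal F_r}F(X).$$
*If Assumptions 1 and 2 hold and $r=s$, then $\|(I-P)V_*\|_F^2\le Csa\log K/\gamma$.*
2. *With $q=-\sqrt{r\log K/2}$, every second-order point for maximization satisfies*
$$\min_kf_k(P)\ge\Big(1-\frac2r-\sqrt{\frac{8\log K}r}\Big)\max_{X\in\mathcal F_r}\min_kf_k(X).$$

For fixed $s$, smoothing therefore weakens the recovery condition from $a\ll\gamma^2$, up to logarithms, to $a\log K\ll\gamma$.

Part 2 of the corollary concerns fair PCA. It improves on the factor $1-O(\sqrt K)/r$ of Tantipongpipat et al. (2019) when $\log K\ll r\ll K/\log K$. For their Nash welfare objective, which is the case $q=0$, Theorem 5 gives the factor $1-2/r$ for the geometric mean and any $K$.

Theorem 5 is in the spirit of the bound of Mei et al. (2017) for local optima of low-rank MaxCut relaxations. Its minimization factors have the best possible order, in two senses.

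- The gap between $\mathrm{OPT}$ and the relaxation can be of order $\log K$ (Nemirovski et al., 1999).
- For fixed $q>1$, it is NP-hard to minimize $F_q$ within any factor below $(\mathbb E|N(0,1)|^{2q})^{1/q}$, even for rank-one matrices (Guruswami et al., 2016, following Deshpande et al., 2011). This threshold is asymptotic to $2q/e$.

## 5. Discussion

The spurious minima of (1) do not prevent subgradient descent from finding the common eigenspace in the JIC-HD model. On general instances they cost a square root, and smoothing reduces this cost to a logarithmic factor.

The results have several limits. We have not optimized the powers of $s$ and $L$, and the lower bound is proved only for $s=1$. The small steps required for the two retractions may be an artifact of the proof. With an overestimated dimension, our bound needs early stopping, and it does not exclude individual hubs from the output. It would be useful to know whether early stopping can be avoided.

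## A. Optimization

### A.1. The Three Updates

Fix one step of Algorithm 1 and drop the index $t$. Let $H=V^\top MV$ and $f=\operatorname{tr}H=F(P)$. Since $0\preceq M\preceq I$,

$$\|\xi\|\le1,\qquad\|H\|\le1,\qquad\|\xi\|_F^2\le f,\qquad\|H\|_F^2\le f .$$

**Lemma 1.** *Each update produces the span of $V-Z$, where*

$$V^\top Z=0,\qquad\|Z\|_F\le2\eta\sqrt f,\qquad\|Z-\eta\xi\|_*\le2\eta^2f .$$

*The projectors produced by any two updates differ by at most $2\eta^2$ in operator norm.*

*Proof.* Since $V-\eta MV=V(I-\eta H)-\eta\xi$, the linear update has

$$Z=\eta\xi(I-\eta H)^{-1}=\eta\xi+\eta^2\xi H(I-\eta H)^{-1}.$$

The projection update has $Z=\eta\xi$. For the exponential update, $Z$ is obtained from $\eta\xi$ by applying $\tan$ to its singular values (Edelman et al., 1998, Theorem 2.3).

The bounds on $Z$ follow from $\|(I-\eta H)^{-1}\|\le32/31$, from $\|\xi H\|_*\le\|\xi\|_F\|H\|_F$, and from $0\le\tan x-x\le x^3$ on $[0,1/32]$. The same facts show that any two of these matrices satisfy $\|Z-Z'\|\le2\eta^2$.

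Let $P_Z$ project onto the span of $V-Z$. We have $(I-P_{Z'})(V-Z)=(I-P_{Z'})(Z'-Z)$ and $\sigma_{\min}(V-Z)\ge1$. The two projectors have equal rank, so

$$\|P_Z-P_{Z'}\|=\|(I-P_{Z'})P_Z\|\le\|Z-Z'\|.\qquad\square$$

### A.2. Derivatives of the Smoothed Objective

Fix $P=VV^\top$ with $y_k=f_k(P)>0$. Set

$$\lambda_k=\frac1K\Big(\frac{y_k}{F_q(P)}\Big)^{q-1},\qquad M=\sum_k\lambda_k\Sigma^{(k)} .$$

The power mean has gradient $\lambda$ at $y$. It is homogeneous of degree one, convex for $q\ge1$ and concave for $q\le1$. Hence $F_q(P)=\operatorname{tr}(MP)$, and for all $X\succeq0$,

$$F_q(X)\ge\operatorname{tr}(MX)\ \text{ if }q\ge1,\qquad F_q(X)\le\operatorname{tr}(MX)\ \text{ if }q\le1. \tag{5}$$

Tangent vectors at $P$ are matrices $Z$ with $V^\top Z=0$, equipped with the Frobenius norm. The geodesic with velocity $Z$ is $V+\theta Z-\frac12\theta^2VZ^\top Z+O(\theta^3)$. The Hessian of the power mean at $y$ is $(q-1)\{\operatorname{diag}(\lambda_k/y_k)-\lambda\lambda^\top/F_q(P)\}$.

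By the chain rule, the Riemannian gradient of $F_q$ is $2(I-P)MV$, and

$$\tfrac12\operatorname{Hess}F_q[Z,Z]=\operatorname{tr}(Z^\top MZ)-\operatorname{tr}(V^\top MVZ^\top Z)+2(q-1)Q(Z). \tag{6}$$

Here $z_k=\operatorname{tr}(Z^\top\Sigma^{(k)}V)$ and

$$Q(Z)=\sum_k\frac{\lambda_kz_k^2}{y_k}-\frac{(\sum_k\lambda_kz_k)^2}{F_q(P)} .$$

The Cauchy–Schwarz inequality gives $0\le Q(Z)\le\sum_k\lambda_kz_k^2/y_k$.

## B. Proofs of Theoretical Results in Section 4

The subspaces in Algorithm 1 depend on $V_0$ only through its span. We generate that span as the column space of a standard Gaussian matrix $G\in\mathbb R^{p\times r}$.

Section B.1 reduces a run to an average of matrix products applied to $G$. Sections B.2 to B.4 prove the results on subgradient descent. Section B.5 treats the smoothed objective.

### B.1. Useful Tools

We use three standard facts about an $m\times r$ standard Gaussian matrix $G$ with $m\ge r$. Let $x\ge0$.

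- **(G1)** For fixed $A_1,A_2$, the bound $\|A_1GA_2\|_F\le\|A_1\|_F\|A_2\|_F+x\|A_1\|\|A_2\|$ fails with probability at most $e^{-x^2/2}$. This is Gaussian concentration for a Lipschitz function.
- **(G2)** Each of the bounds $\|G\|\le\sqrt m+\sqrt r+x$ and $\sigma_{\min}(G)\ge\sqrt m-\sqrt r-x$ fails with probability at most $e^{-x^2/2}$ (Davidson & Szarek, 2001, Theorem II.13).
- **(G3)** If $m=r$, then $\mathbb P\{\sigma_{\min}(G)\le x\}\le2.35\sqrt r\,x$ (Sankar et al., 2006, Theorem 3.3).

Let $B_k=I-\Sigma^{(k)}$. A *word* of length $|W|=j\ge0$ is a product $W=B_{k_j}\cdots B_{k_1}$. There are $K^j$ words of length $j$. Each has norm at most one, and its transpose is a word of the same length.

Estimates like part (a) of the next lemma appear in Gao (2015) and in Price & Xun (2024).

**Lemma 2.** *(a) Under Assumption 1, $\|WV_*-V_*\|_F^2\le a|W|$.*

*(b) Under Assumption 3, $\|W\|_F\le\sqrt{2S}+\sqrt p\,(1-\gamma/2)^{|W|}$.*

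*Proof.* (a) Let $E=WV_*-V_*$ and $\Sigma=\Sigma^{(k)}$. Then $B_kWV_*-V_*=(I-\Sigma)E-\Sigma V_*$. In an eigenbasis of $\Sigma$, convexity of the square gives

$$\|(I-\Sigma)E-\Sigma V_*\|_F^2\le\operatorname{tr}\big(E^\top(I-\Sigma)E\big)+\operatorname{tr}(V_*^\top\Sigma V_*)\le\|E\|_F^2+a .$$

The claim follows by induction on the length.

(b) We may assume $2S\le p$. The product of the $2S$ largest singular values of $B_k$ is at most $(1-\gamma)^S$. This product is submultiplicative (Horn, 1950). Hence $\sigma_{2S}(W)\le(1-\gamma)^{|W|/2}\le(1-\gamma/2)^{|W|}$. The larger singular values are at most one. $\square$

The next lemma is what handles adaptivity. It shows that the relevant word length is $\tau_T$, regardless of the number of steps. The device is the one used to uniformize Markov chains (Jensen, 1953).

**Lemma 3.** *Fix a realized run, and let $U_T=(I-\eta_{T-1}M_{T-1})\cdots(I-\eta_0M_0)$. There is a distribution on words, with expectation $\mathbb E_W$, such that*

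$$U_T=\mathbb E_WW,\qquad\mathbb E_W|W|=\tau_T,\qquad\mathbb E_W(1-x)^{|W|}\le e^{-x\tau_T}\quad(0\le x\le1).$$

*Proof.* We have $I-\eta_tM_t=(1-\eta_t)I+\sum_k\eta_t\lambda_{tk}B_k$. With the run held fixed, choose the factors independently. The $t$-th factor is $I$ with probability $1-\eta_t$, and is $B_k$ with probability $\eta_t\lambda_{tk}$. The expected product is $U_T$. Its length is a sum of independent Bernoulli variables with means $\eta_t$, which gives the other two claims. $\square$

This distribution depends on $G$. That causes no difficulty, because our bounds will hold for all words simultaneously.

**Lemma 4.** *Define $Y_0=G$ and $Y_{t+1}=P_{t+1}(I-\eta_tM_t)Y_t$. Then $P_TY_T=Y_T$ and $\|Y_T-U_TG\|\le2\zeta_T\|G\|$. Moreover,*

$$\det(Y_T^\top Y_T)\le\det(G^\top G)\exp\Big\{-\sum_{t<T}\eta_tF(P_t)\Big\}.$$

*Proof.* The first claim is immediate. All factors are contractions, so $\|Y_t\|\le\|G\|$.

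The projector produced by the linear update fixes $(I-\eta_tM_t)Y_t$. By Lemma 1, $\|Y_{t+1}-(I-\eta_tM_t)Y_t\|\le2\eta_t^2\|G\|$, and this error is zero for the linear update. Later factors do not enlarge these errors. Summing them proves the second claim.

Finally, write $Y_t=V_tR_t$ with $R_t$ square. Since $(I-\eta_tM_t)^2\preceq I-\eta_tM_t$,

$$Y_{t+1}^\top Y_{t+1}\preceq R_t^\top(I-\eta_tV_t^\top M_tV_t)R_t .$$

The middle factor has determinant at most $e^{-\eta_tF(P_t)}$. $\square$

### B.2. Proof of Theorem 1

Let $\Gamma=V_*^\top G$, a standard Gaussian $s\times s$ matrix. Note that $L\ge\log24$. We use three events.

1. By (G3), $\sigma_{\min}(\Gamma)\ge\delta/(8\sqrt s)$ except with probability $\delta/3$.
2. By (G2), $\|G\|\le4\sqrt{pL}$ except with probability $e^{-L}\le\delta/6$.
3. For a word of length $j\ge1$, apply (G1) with $x=\sqrt{2jL}$, together with Lemma 2(a) for $W^\top$. This gives
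$$\|(W^\top V_*-V_*)^\top G\|_F\le\sqrt{ja}\,\big(\sqrt s+\sqrt{2jL}\big)\le3j\sqrt{saL}.$$
The bound holds for all words except with probability $\sum_{j\ge1}K^je^{-jL}\le\delta/5$. It is trivial for $j=0$.

Suppose that all three events hold, and consider any run. By Lemma 3,

$$\|V_*^\top U_TG-\Gamma\|\le\mathbb E_W\|(W^\top V_*-V_*)^\top G\|_F\le3\tau_T\sqrt{saL}.$$

Lemma 4 and (3) now give

$$\sigma_{\min}(Y_T)\ge\sigma_{\min}(V_*^\top Y_T)\ge\frac\delta{8\sqrt s}-3\tau_T\sqrt{saL}-8\zeta_T\sqrt{pL}\ge\frac\delta{16\sqrt s}.$$

By the determinant bound in Lemma 4,

$$\sum_{t<T}\eta_tF(P_t)\le2s\log\frac{\|G\|}{\sigma_{\min}(Y_T)}\le2s\log\frac{64\sqrt{spL}}\delta\le4sL .$$

Dividing by $\tau_T$ proves the last claim. $\square$

### B.3. Proof of Theorem 2

Let $b=\kappa/d\le1$ and $V_*=e_0$. For $i\in[d]$, define

$$\Sigma^{(i,\pm)}=\tfrac12(e_i\pm be_0)(e_i\pm be_0)^\top .$$

Write $y=(y_0,y_\perp)$ and $m(y)=\|y_\perp\|_\infty+b|y_0|$. Then $\max_ky^\top\Sigma^{(k)}y=m(y)^2/2$, which gives the stated values of $a$ and $\gamma$.

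We show that every step preserves the cone

$$\mathcal C=\{y\ne0:\ |y_0|\le b\|y_\perp\|_1\}.$$

When $r=1$, each matrix $Z$ in Lemma 1 equals $\eta'\xi$ for some $0\le\eta'\le2\eta$. Also $V-\eta'\xi=(1+\eta'f)V-\eta'MV$. Up to scaling, each update therefore sends $y$ to $y'=y-\eta''My$ with $0\le\eta''\le1/16$.

Let $y\in\mathcal C$, $m=m(y)$ and $h=\eta''m/2$. If $y_0\ne0$, every maximizing matrix satisfies

$$\Sigma^{(i,\pm)}y=\tfrac m2\{\operatorname{sign}(y_i)e_i+b\operatorname{sign}(y_0)e_0\}.$$

If $y_0=0$, the same holds with $\operatorname{sign}(y_0)$ replaced by $1$ or $-1$. In both cases,

$$\|y'_\perp\|_1\ge\|y_\perp\|_1-h,\qquad|y_0'|\le\max\{|y_0|-bh,\ bh\}.$$

On $\mathcal C$ we have $m\le2\|y_\perp\|_1$, so $h\le\|y_\perp\|_1/16$. Both terms in the maximum are then at most $b(\|y_\perp\|_1-h)$. Hence $y'\in\mathcal C$.

A unit vector $y\in\mathcal C$ satisfies $1\le(d+\kappa^2)\|y_\perp\|_\infty^2\le2d\|y_\perp\|_\infty^2$. Therefore

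$$F(yy^\top)\ge\frac1{4d}=\frac{\sqrt{2a}}{4\kappa},\qquad y_0^2\le b^2d=\frac{\kappa^2}d .$$

Finally, a standard Gaussian vector $g$ lies in $\mathcal C$ if $\|g_\perp\|_1\ge d/2$ and $|g_0|\le\kappa/2$. These events are independent. The function $\|g_\perp\|_1$ has mean $d\sqrt{2/\pi}$ and is $\sqrt d$-Lipschitz. By Gaussian concentration, the first event has probability at least $1-e^{-d/25}$. $\square$

### B.4. Common Eigenspace Guarantees

For a rank-$s$ projector $P=VV^\top$, let

$$D(P)=\|(I-P)V_*\|_F^2=\|(I-P_*)V\|_F^2=s-\operatorname{tr}(P_*P).$$

**Lemma 5.** *Under Assumptions 1 and 2, $F(P)\ge\gamma D(P)/(2s)-a$.*

*Proof.* Some column $x$ of $V$ has $\|u\|^2\ge D(P)/s$, where $u=x-P_*x$. Choose $k$ with $u^\top\Sigma^{(k)}u\ge\gamma\|u\|^2$. Then

$$\gamma\|u\|^2\le2x^\top\Sigma^{(k)}x+2(P_*x)^\top\Sigma^{(k)}(P_*x)\le2F(P)+2a.\qquad\square$$

**Proof of Theorem 3.** We show that the run enters the set $\{D\le1/2\}$ and then contracts.

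*Entry.* Let $T_0$ be the first index with $\tau_{T_0}\ge\bar\tau$. If there is none, there is nothing to prove. We have $\tau_{T_0}\le2\bar\tau$. For small $c$, the hypotheses imply (3) at $T_0$, and also $a\le\gamma/(36s)$.

On the event of Theorem 1, some $t_0<T_0$ has $F(P_{t_0})\le4sL/\bar\tau=\gamma/(8s)$. Lemma 5 then gives $D(P_{t_0})\le1/2$.

*Contraction.* Consider a step with $D=D(P)\le1/2$, in the notation of Lemma 1. The new projector is

$$P'=(V-Z)(I+Z^\top Z)^{-1}(V-Z)^\top .$$

The matrix $(V-Z)(V-Z)^\top-P'$ is positive semidefinite with trace $\|Z\|_F^2$. Hence

$$D(P')\le D+2\operatorname{tr}(V^\top P_*Z)+\|Z\|_F^2\le D+2\eta\operatorname{tr}(V^\top P_*\xi)+8\eta^2f .$$

We have $\operatorname{tr}(MP_*)\le a$ and $V^\top P_*V\succeq(1-D)I$. By the Cauchy–Schwarz inequality,

$$\operatorname{tr}(V^\top P_*\xi)=\operatorname{tr}(V^\top P_*MV)-\operatorname{tr}(V^\top P_*VH)\le\sqrt{af}-f/2 .$$

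Now use $2\sqrt{af}\le2a+f/2$ and $8\eta\le1/4$, followed by Lemma 5. This gives

$$D(P')\le D+2\eta a-\frac{\eta f}4\le\Big(1-\frac{\eta\gamma}{8s}\Big)D+\frac{9\eta a}4 . \tag{7}$$

The right side is a convex combination of $D$ and $18sa/\gamma\le1/2$. Thus $D(P_t)\le1/2$ for all $t\ge t_0$.

Iterating (7) and using $\tau_{t_0}\le\bar\tau$ proves the first claim. Summing the first inequality in (7) gives $\sum_{t_0\le t<T}\eta_tF(P_t)\le2+8a(\tau_T-\tau_{t_0})$, which proves the second. $\square$

**Proof of Theorem 4.** We use a pseudoinverse as in Halko et al. (2011). Let $\Gamma=V_*^\top G\in\mathbb R^{s\times r}$. By (G2), except with probability $\delta/3$,

$$\|G\|\le4\sqrt{pL},\qquad\sigma_{\min}(\Gamma)\ge\sqrt r-\sqrt s-\sqrt{2L}\ge\sqrt r/2 .$$

On this event, $\|\Gamma^+\|\le2/\sqrt r$ and $\|\Gamma^+\|_F\le2\sqrt{s/r}$. Moreover $G\Gamma^+=V_*+N$, where $N=(I-P_*)G\Gamma^+$.

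The matrix $(I-P_*)G$ is independent of $\Gamma$. Conditionally on $\Gamma$, (G1) gives

$$\|WN\|_F\le\frac2{\sqrt r}\Big\{\sqrt s\,\|W\|_F+\sqrt{2(|W|+1)L}\Big\}$$

for all words, except with probability $\sum_{j\ge0}K^je^{-(j+1)L}\le\delta/5$.

Lemmas 2 and 3 and Jensen's inequality then yield $\|U_TV_*-V_*\|_F\le\sqrt{a\tau_T}$ and

$$\|U_TN\|_F\le\frac2{\sqrt r}\Big\{\sqrt{2sS}+\sqrt{sp}\,e^{-\gamma\tau_T/2}+\sqrt{2(\tau_T+1)L}\Big\}.$$

Since $(I-P_T)Y_T=0$,

$$\|(I-P_T)V_*\|_F\le\|Y_T\Gamma^+-V_*\|_F\le\|U_TV_*-V_*\|_F+\|U_TN\|_F+\|Y_T-U_TG\|\,\|\Gamma^+\|_F .$$

By Lemma 4, the last term is at most $16\zeta_T\sqrt{spL/r}$. $\square$

**Proof of Corollary 1.** We first check the assumptions for the unscaled population matrices. For each $k$,

$$f_k(P_*)\le CA_p\{sp^{-\beta/2}+\|(I-P_{\mathcal J_k})V_*\|_F^2\}=O(A_pp^{-\beta/2}).$$

Let $u\perp\mathcal J_1$ be a unit vector. Write $u=u_1+u_2$ with $u_1\in\mathcal I_1$ and $u_2\perp\mathcal J_1\oplus\mathcal I_1$. If $\|u_2\|^2\ge1/2$, then $u$ has variance at least $cA_p$ in population 1.

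Otherwise, choose $\ell$ with $\|P_{\mathcal I_1}P_{\mathcal I_\ell}\|_F=o(1)$. Since $u_1\perp\mathcal J_1$, the projection of $u_1$ onto $\mathcal J_\ell\oplus\mathcal I_\ell$ has norm $o(1)$. The projection of $u$ thus has norm at most $1/\sqrt2+o(1)$. Hence $u$ has variance at least $cA_p$ in population $\ell$.

Apply (G2) to the whitened data. Except with probability $2Ke^{-cn}$, each sample covariance lies between one half of and twice its population version in the semidefinite order. After scaling, Assumptions 1 to 3 therefore hold for the sample matrices, with $a=O(p^{-\beta/2})$ and $\gamma\ge c$.

For part 1, apply Theorem 3 with $\delta=Cp^{-\beta/4}\log^{3/2}p$, so that $L=O(\log p)$. Condition (4) holds for large $C$. The permitted step size is at least $cp^{-3/4}$, which exceeds $1/p$ for large $p$. The claim follows from $\|P_T-P_*\|_F^2=2D(P_T)$.

For part 2, apply Theorem 4 with $\delta=1/p$, and use $\zeta_T\le\tau_T/p$. The bound is $O(p^{-\beta/4}\sqrt{\log p}+p^{-1/4}\log p)$, and $\beta\le1$. $\square$

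### B.5. Guarantees for the Smoothed Objective

**Proof of Theorem 5.** Use the notation of Appendix A.2. Rotate $V$ so that $V^\top MV=\operatorname{diag}(\mu_1,\dots,\mu_r)$. Then $F_q(P)=\sum_i\mu_i$.

Take a unit vector $u\perp V$, and set $\nu=u^\top Mu$ and $Z_i=ue_i^\top$ for $i\in[r]$. By (6),

$$\tfrac12\operatorname{Hess}F_q[Z_i,Z_i]=\nu-\mu_i+2(q-1)Q(Z_i). \tag{8}$$

For $\Sigma=\Sigma^{(k)}$, the matrix $\Sigma^{1/2}P\Sigma^{1/2}$ is positive semidefinite with trace $y_k$. Hence $\Sigma P\Sigma\preceq y_k\Sigma$, and

$$\sum_iQ(Z_i)\le\sum_k\frac{\lambda_k}{y_k}\,u^\top\Sigma^{(k)}P\Sigma^{(k)}u\le\nu . \tag{9}$$

Let $M_0=PMP+(I-P)M(I-P)$. Every $X\in\mathcal F_r$ satisfies $\|PX(I-P)\|\le\|X-I/2\|\le1/2$. The gradient condition therefore gives

$$|\operatorname{tr}\{(M-M_0)X\}|\le\|(I-P)MV\|_*\le\sqrt r\,\varepsilon/2 . \tag{10}$$

*Part 1.* Choose $u$ to minimize $\nu$. The Hessian condition and (8) give $(\mu_i-\nu)_+\le2(q-1)Q(Z_i)+\varepsilon/2$. Summing and using (9),

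$$\sum_i(\mu_i-\nu)_+\le2(q-1)\nu+r\varepsilon/2 .$$

Let $m=\sum_i\min(\mu_i,\nu)$, so that $F_q(P)=m+\sum_i(\mu_i-\nu)_+$. If no $\mu_i$ exceeds $\nu$, then $F_q(P)=m$. Otherwise $\nu\le m$. In both cases,

$$F_q(P)\le(2q-1)m+r\varepsilon/2 .$$

The negative eigenvalues of $M_0-\nu I$ are among the numbers $\mu_i-\nu$. Thus every $X\in\mathcal F_r$ satisfies

$$\operatorname{tr}(M_0X)\ge r\nu-\sum_i(\nu-\mu_i)_+=m .$$

By (5) and (10), $m\le F_q(X)+\sqrt r\,\varepsilon/2$. This proves part 1.

*Part 2.* Choose $u$ to maximize $\nu$. Now (8) and (9) give

$$\sum_i(\nu-\mu_i)_+\le2(1-q)\nu+r\varepsilon/2 .$$

Let $m=\sum_i\max(\mu_i,\nu)\ge r\nu$. Then

$$F_q(P)=m-\sum_i(\nu-\mu_i)_+\ge\Big\{1-\frac{2(1-q)}r\Big\}m-\frac{r\varepsilon}2 .$$

The positive eigenvalues of $M_0-\nu I$ are among the numbers $\mu_i-\nu$, so $\operatorname{tr}(M_0X)\le m$ on $\mathcal F_r$. By (5) and (10), $m\ge F_q(X)-\sqrt r\,\varepsilon/2$. This proves part 2.

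*Part 3.* In both examples below, $P$ projects onto the first $r$ coordinates. Then all $y_k$ equal one, the matrix $M$ is diagonal, and the gradient vanishes.

For minimization, take $p=r+1$ and the two matrices $(e_1\pm be_p)(e_1\pm be_p)^\top$. Every tangent vector has the form $Z=e_pw^\top$, and (6) equals

$$b^2\|w\|^2+\{2(q-1)b^2-1\}w_1^2 .$$

So $P$ is a strict local minimizer whenever $(2q-1)b^2>1$. The projector onto the last $r$ coordinates has value $b^2$. The ratio $1/b^2$ can therefore approach $2q-1$.

For maximization, take $p=2r$ and the $2r^2$ matrices $(e_i\pm be_{r+j})(e_i\pm be_{r+j})^\top$ with $i,j\in[r]$. Here $M=\operatorname{diag}(I_r,b^2I_r)/r$ and $Q(Z)=b^2\|Z\|_F^2/r^2$. Thus (6) equals

$$\frac{\|Z\|_F^2}r\Big[b^2\Big\{1-\frac{2(1-q)}r\Big\}-1\Big].$$

So $P$ is a strict local maximizer whenever the bracket is negative. The projector $I-P$ has value $b^2$. The ratio $1/b^2$ can therefore approach $1-2(1-q)/r$.

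Adding a small multiple of $I$ to all the matrices keeps the gradient zero and the Hessian definite. The constants are therefore also exact for positive definite inputs. $\square$

**Proof of Corollary 2.** For $q=1+\log K$, we have $F_q\le F\le K^{1/q}F_q\le eF_q$. Theorem 5 gives the first bound, and Lemma 5 gives the bound on $\|(I-P)V_*\|_F^2$.

For part 2, let $x=\sqrt{r\log K/2}$. We may assume that the stated factor is positive, which implies $r>2(1+x)$. We have $\min_kf_k\le F_{-x}\le K^{1/x}\min_kf_k$. Theorem 5 therefore gives the factor

$$K^{-1/x}\Big\{1-\frac{2(1+x)}r\Big\}\ge1-\frac2r-\frac{\log K}x-\frac{2x}r=1-\frac2r-\sqrt{\frac{8\log K}r}.\qquad\square$$
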